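# How many imputations does it take to predict with missing values?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the regression function of the complete data predict optimally from incomplete data, through continuous imputations alone? With one imputation, it cannot in general. With random multiple imputation, it does so only in the limit of infinitely many draws. Here we show that finitely many imputations are enough, and we determine how many. In dimension $d$, for almost all smooth regression functions and without any missing-at-random assumption, a weighted average over $d$ smooth imputations is exactly Bayes optimal. On an open set of regression functions, $d-1$ continuous imputations are not enough. With $K<d$ imputations of Lipschitz constant $L$, the best excess risk can be of order exactly $L^{-K}$, even when imputation and regression are optimized jointly. Finally, plain unweighted averaging also becomes exactly Bayes optimal. If the Bayes predictor stays at a small relative distance $\kappa$ from the extreme values of the regression function, the sharp threshold is $(d-1)/\kappa$ imputations.

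## 1 Introduction

To predict from incomplete data, one usually fills in the missing entries and applies a regression function. Such Impute-then-Regress procedures are Bayes optimal for almost all imputations [Le Morvan et al., 2021; see also Josse et al., 2024, Bertsimas et al., 2021]. However, the optimal regression function is typically discontinuous.

Le Morvan et al. [2021] therefore considered keeping the complete-data regression function $f^\star$ and *correcting* the imputation instead. A corrected imputation always exists, by the intermediate value theorem. They showed that it can be chosen continuous under a nonvanishing-gradient condition, and gave a two-dimensional example where it cannot.

Statistical practice suggests imputing several times and averaging, either with equal weights [Rubin, 1987] or with data-dependent ones [Kim, 2011]. Averaging $f^\star$ over the whole conditional law of the missing entries is Bayes optimal [Josse et al., 2024], and several methods target this average [Ipsen et al., 2022, Liu et al., 2026]. But $K$ independent draws leave an excess risk proportional to $1/K$. Exact optimality is thus known in general for one discontinuous imputation, and for infinitely many random ones. To our knowledge, the question in between has not been asked: how many *continuous* imputations does it take?

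Related questions arise elsewhere. In equivariant learning, Dym et al. [2024] show that weighted averages restore the continuity that no single canonicalization can have. In numerical integration, Seymour and Zaslavsky [1984] and Kane [2015] construct exact equal-weight rules for one fixed measure. In our problem one node is enough for each fixed measure, and all the difficulty lies in moving the nodes continuously with the observed variables.

We show that:

- For almost all smooth $f^\star$, and all analytic ones, **$d$ smooth weighted imputations are Bayes optimal**, under mild regularity assumptions. For the other smooth $f^\star$, $d+1$ are enough.
- **The number $d$ cannot be lowered.** The obstruction is stable under perturbations of $f^\star$, and occurs for Gaussian data missing completely at random.
- Below $d$, **each imputation buys one power of the Lipschitz constant**. Optimizing the regression function jointly does not improve this exponent.
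- **Equal weights are also exactly optimal**, beyond a sharp threshold that depends on the problem only through its dimension and one margin.

## 2 Problem setting

**Notations.** Let $I$ be $[0,1]$ or $\mathbb R$, and $d\ge2$. We consider covariates $X\in I^d$, a missingness indicator $M\in\{0,1\}^d$ and a response $Y$. By *pattern* we mean a value $m$ of $M$ of positive probability. Given $m$, we write $r$ for the number of observed entries and $s=d-r$. A point of $I^d$ is split as $(x,z)\in I^r\times I^s$, with $x$ observed and $z$ missing. *Smooth* means $\mathcal C^\infty$, up to the boundary if there is one.

**Assumptions.** As in Le Morvan et al. [2021], we assume $\mathbb E[Y^2]<\infty$ and $\mathbb E[Y-f^\star(X)\mid X_{obs},M]=0$. We also use the following conditions.

**(A1)** Given $M=m$, $X$ has a density $p_m(x)\,p_m(z\mid x)$ whose two factors are continuous and positive.

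For the squared loss, the Bayes predictor on pattern $m$ is then
$$h_m(x)=\int f^\star(x,z)\,p_m(z\mid x)\,dz .$$

**(A2)** The functions $f^\star$ and $h_m$ are smooth. For each incomplete pattern and each $x$, the function $f^\star(x,\cdot)$ is not constant.

The densities of different patterns are unrelated, so the data may be missing not at random. We write $F(x,z)=f^\star(x,z)-h_m(x)$. Under (A1) and (A2), $F(x,\cdot)$ takes both positive and negative values, for every $x$.

### 2.1 Multiple corrected imputations

**Definition 1 (Imputation scheme).** A *scheme of size $K$* gives, for each incomplete pattern, imputations $\phi_1,\dots,\phi_K:I^r\to I^s$ and weights $w_1,\dots,w_K:I^r\to[0,1]$ that sum to one. With a regression function $g$, it predicts
$$\sum_{k=1}^K w_k(x)\,g\big(x,\phi_k(x)\big).$$
On complete data it predicts $g(X)$. A scheme is continuous, smooth or $L$-Lipschitz if all the $\phi_k$ and $w_k$ are. It is *exact* on $m$ if
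$$\sum_{k=1}^K w_k(x)\,F\big(x,\phi_k(x)\big)=0\qquad\text{for all }x\in I^r. \tag{1}$$

The excess risk is the mean squared distance to the Bayes predictor. Hence a continuous scheme used with $f^\star$ is Bayes optimal if and only if it is exact on every incomplete pattern. Exact schemes of size one are the corrected imputations of Le Morvan et al. [2021].

## 3 Bayes optimality takes $d$ imputations

### 3.1 $d$ imputations are enough

**Definition 2 (Tame function).** A smooth function is *tame* if its restriction to each line parallel to a coordinate axis is either constant or has no point where all its derivatives vanish.

Analytic functions are tame. So are almost all smooth functions, in the topological sense used by Le Morvan et al. [2021]. Indeed, for each $j$ the jets satisfying $\partial_jf=\dots=\partial_j^{d+1}f=0$ form a submanifold of codimension $d+1>d$. By Thom's transversality theorem [Golubitsky and Guillemin, 1973], the jets of a residual set of functions avoid it. These functions also satisfy the non-constancy requirement of (A2).

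**Theorem 3.1 (Existence of smooth exact schemes).** *Assume (A1) and (A2), and consider an incomplete pattern with $r$ observed entries.*

*(i) If $f^\star$ is tame, there is a smooth exact scheme of size $r+1$.*

*(ii) In all cases, there is a smooth exact scheme of size $r+2$.*

*In particular, $d$ smooth imputations make a tame $f^\star$ Bayes optimal, and $d+1$ do so without tameness.*

Appendix A.4 gives the proof. The count does not depend on how much $f^\star$ oscillates, nor on the number of missing entries.

If the equation $F(x,z)=0$ had a continuous solution near every $x$, the bound $r+1$ would follow from the classical gluing argument that bounds the genus of a fibre space [Schwarz, 1966]. But local solutions need not exist: the cusp $z^3+x_1z+x_2$ has no continuous root near $x=0$.

The proof therefore works with signs. Each imputation receives its own shifted grid on the observed variables, a device due to Kolmogorov [1957] and Ostrand [1965]. We colour each grid as a checkerboard, and let the imputation overshoot the Bayes predictor on black cells and undershoot it on white ones. An interpolation identity shows that with $r+2$ checkerboards, every $x$ sees both colours, so that weights can cancel the errors. With $r+1$ checkerboards this fails only on isolated cubes, which we move to places where a smooth root does exist.

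**Note on classification.** For $Y\in\{0,1\}$, an exact scheme returns $P(Y=1\mid X_{obs},M)$, and thus gives the Bayes classifier.

### 3.2 Not one can be spared

Let $\iota(t)=t$ if $I=[0,1]$, and $\iota(t)=\sin^2t$ if $I=\mathbb R$. For an incomplete pattern $m$ with $r\ge1$, define
$$P(x,z)=\prod_{j=1}^r\big(x_j-\iota(z_1)\big)^2 .$$

**Theorem 3.2 (A stable obstruction).** *Assume (A1). There is $\eta>0$ with the following property. Suppose that $f^\star$ and $h_m$ are continuous and that $|f^\star-P|\le\eta$ on $[0,1]^r\times I^s$. Then no continuous scheme of size $K\le r$ is exact on $m$. If complete data have positive probability, no such scheme is Bayes optimal with any continuous regression function.*

Appendix A.5 gives the proof. Brouwer's theorem provides one $x$ at which the $k$-th imputation cancels the $k$-th factor of $P$, for all $k$ at once. All imputations then undershoot, and no weighting can help. For a pattern with a single missing entry, $d$ imputations are thus necessary, whatever the distribution satisfying (A1).

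## 4 With fewer imputations, smoothness has a price

Continuous functions can approximate discontinuous ones, so one may hope that the obstruction costs little in risk. One may also hope to remove it by optimizing the regression function together with the imputations. We now quantify both hopes.

Let $I=[0,1]$. Let $\mathcal E_K(L)$ be the infimum of the excess risk over all $L$-Lipschitz schemes of size $K$ *and* all $L$-Lipschitz regression functions $g$. For the upper bound we use a local form of the gradient condition of Le Morvan et al. [2021].

**(A3)** For each incomplete pattern and each $x$, some $z\in(0,1)^s$ satisfies $F(x,z)=0$ and $\nabla_zf^\star(x,z)\ne0$.

**Theorem 4.1 (Excess risk under a Lipschitz constraint).** *Assume (A1). The constants $C,c>0$ below do not depend on $L$.*

*(i) Under (A2) and (A3), for all large $L$, we have $\mathcal E_K(L)\le CL^{-K}$ if $K<d$, and $\mathcal E_K(L)=0$ if $K\ge d$.*

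*(ii) Suppose that complete data have positive probability, and that $f^\star$ is as in Theorem 3.2 for a pattern with one missing entry. Then $\mathcal E_K(L)\ge cL^{-K}$ for all $K<d$ and $L\ge1$.*

*(iii) Both statements apply when $f^\star(X)=\prod_{j<d}(X_j-X_d)^2$, $X$ is uniform, and $X_d$ alone is missing completely at random with probability in $(0,1)$.*

Appendix A.6 gives the proof. The case $K=1$ covers every jointly optimized Impute-then-Regress procedure that imputes within the range of the data. On the polynomial of (iii), such a procedure needs a Lipschitz constant of order $1/\epsilon$ to reach excess risk $\epsilon$. Two imputations need order $\epsilon^{-1/2}$, three need $\epsilon^{-1/3}$, and $d$ need only a constant.

## 5 Plain averaging: doing without the weights

Standard multiple imputation uses $w_k=1/K$. An imputation can then no longer be switched off while it travels from one good value to another, and the others must compensate for it. What matters is how much room they have.

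Let $I=[0,1]$, and let $f_-(x)$ and $f_+(x)$ be the minimum and maximum of $f^\star(x,\cdot)$. We define the *margin* $\kappa$ of an incomplete pattern by
$$\alpha(x)=\frac{h_m(x)-f_-(x)}{f_+(x)-f_-(x)},\qquad \kappa=\min_x\,\min\big(\alpha(x),1-\alpha(x)\big).$$
Under (A1) and (A2), $\kappa\in(0,1/2]$.

**Theorem 5.1 (Threshold for equal weights).**

*(i) Assume (A1) and (A2). For every $K>\max(r/\kappa,\,6r+10)$, there is a smooth exact scheme of size $K$ with equal weights.*

*(ii) For all $r,s\ge1$ and $\kappa\in(0,1/2]$, there is a problem satisfying (A1) and (A2), with margin $\kappa$, for which no continuous equal-weight scheme of size $K<r/\kappa$ is exact.*

Appendix A.9 gives the proof. Over problems whose margins are all at least $\kappa$, with $\kappa\le1/16$, the threshold for Bayes optimality is therefore $(d-1)/\kappa$, including the constant. Plain averaging is always exact for some finite $K$, but a bound in terms of $d$ alone requires weights.

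The proof relies on a variant of the mountain climbing problem [Whittaker, 1966]. One imputation cannot always go from the minimum of $f^\star(x,\cdot)$ to its maximum monotonically. Two imputations can make the trip while their sum increases at an almost constant rate.

## 6 Conclusion

The discontinuities of Impute-then-Regress procedures come from imputing too few times. With $d$ weighted imputations, the oracle regression function can be kept and every step made smooth, at no cost in risk. With fewer, a polynomial regression function can already force a trade-off between smoothness and risk.

These results concern representation. The imputations are built pattern by pattern, and need not resemble draws from the conditional law. We have not studied how well they can be learned from finite samples. We also leave open whether some non-tame function really needs $d+1$ imputations.

---

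# Supplementary materials

## A Proofs

If $r=0$, the intermediate value theorem gives a constant exact imputation, which can be repeated $K$ times. We therefore assume $r\ge1$. The existence of a smooth solution of (1) is invariant under diffeomorphisms of the variable $x$, and tameness is only used in the variable $z$.

### A.1 Rescaling and shifted grids

**Lemma A.1.** *Let $\mathcal U$ be an open cover of $I^r$. There is a diffeomorphism from $I^r$ onto $B$, where $B=\mathbb R^r$ or $B=[\frac12,N+\frac12]^r$ for an integer $N$, after which each set*
$$B_a=B\cap\big(a+[-\tfrac12,\tfrac32]^r\big),\qquad a\in\mathbb Z^r,$$
*lies in a member of $\mathcal U$. If $I=[0,1]$, an affine rescaling with any large $N$ will do.*

*Proof.* For the cube, this is the Lebesgue number lemma.

For $\mathbb R^r$, choose a non-increasing $\ell:[0,\infty)\to(0,1]$ such that, for all $x$, the closed ball of centre $x$ and radius $\ell(\|x\|)$ lies in a member of $\mathcal U$. Choose a smooth non-decreasing $\lambda$ with $\lambda(R^2)>2\sqrt r/\ell(R+1)$ for all $R\ge0$. Then $\Psi(x)=\lambda(\|x\|^2)\,x$ is a diffeomorphism, and $D\Psi(x)\succeq\lambda(\|x\|^2)\,\mathrm{Id}$.

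On the ball around $x$, the map $\Psi$ multiplies lengths by more than $2\sqrt r/\ell(\|x\|)$. The preimage of a segment of length at most $2\sqrt r$ starting at $\Psi(x)$ therefore stays in that ball. Each $B_a$ is convex with diameter $2\sqrt r$, which concludes the proof. ∎

**Grids.** Fix shifts $-\frac18\le\theta_1<\dots<\theta_K\le\frac18$. Grid $k$ consists of the open *cells*
$$Q_{k,a}=a+(\theta_k,1+\theta_k)^r,\qquad a\in\mathbb Z^r .$$
We write $\Omega_k$ for their union. Note that $B\cap\overline{Q_{k,a}}\subset B_a$.

**Cut-offs.** Let $\delta\in(0,\frac1{16})$ be less than a quarter of every gap between shifts. With $\Delta_k(x)=\min_j\operatorname{dist}(x_j-\theta_k,\mathbb Z)$, set
$$\chi_k=\min(1,\Delta_k/\delta),\qquad \rho_k=\min\big(1,(\Delta_k/\delta-1)_+\big).$$
Both functions are $1/\delta$-Lipschitz and vanish outside $\Omega_k$, and $\rho_k>0$ implies $\chi_k=1$. One coordinate cannot be within $2\delta$ of both $\theta_k+\mathbb Z$ and $\theta_l+\mathbb Z$ for $k\neq l$. Hence
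$$\#\{k:\rho_k(x)<1\}\le r\quad\text{for all }x. \tag{2}$$
For the same reason, if $\rho_k(x)<1$ for all $k$, then $K$ distinct coordinates of $x$ are each within $2\delta$ of a shifted integer. When $B$ is bounded, this gives
$$\operatorname{vol}\{x\in B:\rho_k(x)<1\text{ for all }k\}=O(\delta^K). \tag{3}$$

### A.2 Checkerboards

Give the cell $Q_{k,a}$ the sign $(-1)^{k+|a|}$, where $|a|=a_1+\dots+a_r$. We say that $x$ *sees* a sign if it lies in a cell of that sign, in some grid. For $v\in\mathbb Z^r$, let $C_v=v+[-\frac18,\frac18]^r$ and $\sigma_v=-(-1)^{|v|}$.

**Lemma A.2.** *If $K=r+2$, every point sees both signs. If $K=r+1$, every point outside $\bigcup_vC_v$ sees both signs, and every point of $C_v$ sees $\sigma_v$.*

*Proof.* Write $x=v+y$ with $v\in\mathbb Z^r$ and $y\in[-\frac12,\frac12]^r$. Let $q(\theta)=\prod_{j=1}^r(\theta-y_j)$. Since $K>r$, Lagrange interpolation gives
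$$q(\theta)=\sum_{k=1}^Kb_k\prod_{l\ne k}(\theta-\theta_l),\qquad b_k=\frac{q(\theta_k)}{\prod_{l\ne k}(\theta_k-\theta_l)}. \tag{4}$$
We have $x\in\Omega_k$ if and only if $b_k\ne0$. In that case $x\in Q_{k,a}$, where $a_j=v_j$ if $y_j>\theta_k$ and $a_j=v_j-1$ otherwise. Thus $(-1)^{|a|}=(-1)^{|v|+r}\operatorname{sign}q(\theta_k)$. The denominator of $b_k$ has sign $(-1)^{K-k}$, so the cell has sign
$$(-1)^{K+r+|v|}\operatorname{sign}b_k .$$

Compare the coefficients of $\theta^{K-1}$ in (4). If $K=r+2$, then $\sum_kb_k=0$. The $b_k$ are not all zero, so both signs occur.

If $K=r+1$, then $\sum_kb_k=1$. Some $b_k$ is positive, so $x$ sees $\sigma_v$. If $x$ does not see $-\sigma_v$, all $b_k$ are nonnegative, and (4) shows that $q$ has no root outside $[\theta_1,\theta_K]$. The roots of $q$ are the $y_j$, so $x\in C_v$. ∎

### A.3 The first root is smooth somewhere

**Lemma A.3.** *Let $W\subset\mathbb R^r$ be open and nonempty, and let $G:W\times[0,1]\to\mathbb R$ be smooth with $G(x,0)>0>G(x,1)$ for all $x$. Assume that every zero of every $G(x,\cdot)$ has finite order. Then there are a nonempty open set $O\subset W$ and a smooth $\tau:O\to(0,1)$ such that, for $x\in O$,*
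$$G(x,\tau(x))=0,\qquad G(x,t)\ge0\ \text{ for }0\le t\le\tau(x).$$

*Proof.* The smallest zero $\tau_0(x)$ of $G(x,\cdot)$ is lower semicontinuous in $x$. By Baire's theorem, its set $D$ of continuity points is dense in $W$. Choose $x_0\in D$ for which the order $n$ of this zero is minimal over $D$.

By the implicit function theorem, the zeros of $\partial_t^{n-1}G$ near $(x_0,\tau_0(x_0))$ form the graph of a smooth function $\tau$. For $x\in D$ near $x_0$, the zero $\tau_0(x)$ is near $\tau_0(x_0)$ and has order at least $n$. Hence $\tau_0(x)=\tau(x)$.

The relations $G(x,\tau(x))=0$ and $G(x,u\tau(x))\ge0$ for $u\in[0,1]$ thus hold on a dense subset of a neighbourhood of $x_0$. By continuity they hold on the whole neighbourhood. ∎

### A.4 Proof of Theorem 3.1

Let $K=r+1$ in case (i) and $K=r+2$ in case (ii).

**Step 1: overshooting and undershooting.** For each $x$ there are $z^+,z^-$ with $F(x,z^-)<0<F(x,z^+)$. In case (i), we claim that they can be chosen to differ in only one coordinate.

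If $F(x,\cdot)$ vanished on an open box, tameness would propagate this along each coordinate in turn to all of $I^s$, which is impossible. Its zero set is thus closed and nowhere dense. We can therefore perturb $(z^+,z^-)$ so that $F(x,\cdot)$ is nonzero at all the points $(z^-_1,\dots,z^-_i,z^+_{i+1},\dots,z^+_s)$, $0\le i\le s$. Two consecutive such points give opposite signs, which proves the claim.

The strict inequalities persist near $x$. By Lemma A.1, we may assume that for each $a$, one such pair $z_a^\pm$ works on all of $B_a$. In case (ii), set $\zeta_a^\pm\equiv z_a^\pm$ and go to Step 3.

**Step 2: exact roots on the cubes $C_v$.** For $v\in B\cap\mathbb Z^r$, let $N_v=v+(-\frac14,\frac14)^r$. These sets are disjoint. Each lies in $B_a$ for the $2^r$ indices $a\in v-\{0,1\}^r$, and is disjoint from the other $B_a$.

Fix $v$ and write $\sigma=\sigma_v$. For each of these $2^r$ indices, the function
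$$G_a(x,t)=\sigma F\big(x,\;z_a^{\sigma}+t(z_a^{-\sigma}-z_a^{\sigma})\big)$$
satisfies the assumptions of Lemma A.3 on $N_v$. Indeed, the segment lies on an axis-parallel line along which the tame function $f^\star$ is not constant. Applying the lemma $2^r$ times, on smaller and smaller sets, gives one nonempty open set $O_v\subset N_v$ carrying all the smooth roots $\tau_{a,v}$.

Some diffeomorphism of $N_v$, equal to the identity near the boundary, maps $C_v$ into $O_v$: shrink $C_v$, then move its centre. These maps glue into a diffeomorphism of $B$ that preserves every $B_a$. After this change of variable, we have $C_v\subset O_v$.

Let $\beta_v:B\to[0,1]$ be smooth, compactly supported in $O_v$, and equal to one near $C_v$. For each sign $\sigma$, define a smooth map on $B_a$ by
$$\zeta_a^\sigma(x)=z_a^\sigma+\beta_v(x)\,\tau_{a,v}(x)\,(z_a^{-\sigma}-z_a^\sigma)\qquad\text{if }x\in O_v\text{ and }\sigma_v=\sigma,$$
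and $\zeta_a^\sigma(x)=z_a^\sigma$ otherwise. By Lemma A.3:

- **(a)** $\sigma F(x,\zeta_a^\sigma(x))\ge0$, with strict inequality unless $x$ lies in some $N_v$ with $\sigma_v=\sigma$.
- **(b)** If $\sigma_v=\sigma$, then $F(x,\zeta_a^\sigma(x))=0$ near $C_v$.

**Step 3: weights.** On a cell $Q_{k,a}$ of sign $\sigma$, set $\psi_k=\zeta_a^\sigma$ and $F_k(x)=F(x,\psi_k(x))$. We first solve $\sum_kw_kF_k=0$ near a given $x_0\in B$, using only indices $k$ with $x_0\in\Omega_k$.

Suppose that $x_0$ lies in a positive cell of grid $k$ and a negative cell of grid $l$. By (a), $F_k\ge0\ge F_l$ near $x_0$, and at least one inequality is strict at $x_0$. We take
$$w_k=\frac{-F_l}{F_k-F_l},\qquad w_l=\frac{F_k}{F_k-F_l}.$$
Otherwise, by Lemma A.2, we are in case (i), $x_0$ belongs to some $C_v$, and $x_0$ lies in a cell of sign $\sigma_v$ of some grid $k$. By (b), $F_k=0$ near $x_0$, and we take $w_k=1$.

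The constraints on the weights are convex. A locally finite smooth partition of unity therefore glues these local solutions into global smooth weights, with $\operatorname{supp}w_k\subset\Omega_k$.

Finally, let $\beta'_k:B\to[0,1]$ be smooth, supported in $\Omega_k$, and equal to one on $\operatorname{supp}w_k$. Set $\phi_k=\beta'_k\psi_k$, extended by zero. This map is smooth, and takes values in $I^s$ because $I^s$ is convex and contains $0$. It equals $\psi_k$ wherever $w_k>0$, so (1) holds.

The last assertion of the theorem follows from $r\le d-1$, after adding imputations of weight zero. ∎

### A.5 Proof of Theorem 3.2

The function $x\mapsto\int P(x,z)\,p_m(z\mid x)\,dz$ is positive, and it is lower semicontinuous by Fatou's lemma. Let $8\eta>0$ be its minimum on $[0,1]^r$. Then $h_m\ge7\eta$ on $[0,1]^r$.

Let $\phi_1,\dots,\phi_K$ be continuous, with $K\le r$, and write $\phi_{k,1}$ for the first coordinate of $\phi_k$. By Brouwer's theorem, the map
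$$x\mapsto\big(\iota(\phi_{1,1}(x)),\dots,\iota(\phi_{K,1}(x)),0,\dots,0\big) \tag{5}$$
has a fixed point $x\in[0,1]^r$. There, $P(x,\phi_k(x))=0$ for all $k$. Every weighted average of the values $f^\star(x,\phi_k(x))$ is then at most $\eta<h_m(x)$, so the scheme is not exact.

If complete data have positive probability, a Bayes optimal continuous $g$ must equal $f^\star$, as in Proposition 4.2 of Le Morvan et al. [2021]. This gives the second assertion. ∎

### A.6 Proof of Theorem 4.1

**(i)** By (A3), the implicit function theorem and Lemma A.1, after an affine rescaling each $B_a$ carries a smooth map $\zeta_a$ into $I^s$ with $F(x,\zeta_a(x))=0$. Take $g=f^\star$. Set $\phi_k=\chi_k\zeta_a$ on $Q_{k,a}$ and $\phi_k=0$ outside $\Omega_k$. Define
$$w_k=\rho_k\prod_{l<k}(1-\rho_l)\quad(k<K),\qquad w_K=\prod_{l<K}(1-\rho_l).$$
This scheme is $O(1/\delta)$-Lipschitz. If some $\rho_l(x)$ equals one, every index with $w_k(x)>0$ has $\rho_k(x)>0$, and so $\chi_k(x)=1$. The prediction at $x$ is then exact.

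Elsewhere the error is bounded. By (3), the excess risk is $O(\delta^K)$, and by (2) it is zero if $K\ge d$. It remains to take $\delta$ proportional to $1/L$.

**(ii)** Here $r=d-1$ and $s=1$. Let $\eta\le1$ be as in A.5, and set
$$b=\sqrt\eta/4,\qquad \delta=\eta/(4L)\le b .$$
Consider an $L$-Lipschitz scheme and an $L$-Lipschitz $g$, and let $\hat h$ be their prediction on $m$. Write $x=(y,y')$ with $y\in[0,1]^K$. We show that for every fixed $y'$,
$$\int(\hat h-h_m)^2\,dy+\iint(g-f^\star)^2\,dy\,dz\;\ge\;c'L^{-K}, \tag{6}$$
where $c'>0$ depends only on $\eta$ and $K$. The densities of both patterns are bounded below, so integrating over $y'$ then proves the claim.

Define $T:[0,1]^K\to\mathbb R^K$ by $T_k(y)=y_k-b-(1-2b)\phi_k(x)$. For $t\in[-b,b]^K$, the map $y\mapsto\big(t_k+b+(1-2b)\phi_k(x)\big)_k$ sends the cube to itself, and a fixed point satisfies $T(y)=t$. Thus $T$ maps $A=T^{-1}([-b,b]^K)$ onto $[-b,b]^K$. On $A$, we have $|y_k-\phi_k(x)|\le2b$ for all $k$.

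Let $A_k=\{y\in A:g(x,\phi_k(x))\ge6\eta\}$ for $1\le k\le K$, and let $A_0$ be the rest of $A$. One of the $K+1$ sets $T(A_k)$ has volume at least $(2b)^K/(K+1)$.

*First case: it is $T(A_0)$.* Since $T$ is $2\sqrt KL$-Lipschitz, the volume of $A_0$ is at least a constant times $L^{-K}$. On $A_0$ we have $\hat h<6\eta$ and $h_m\ge7\eta$, which gives (6).

*Second case: it is $T(A_k)$ with $k\ge1$.* The projection $T_k(A_k)$ has length at least $2b/(K+1)$. It therefore contains at least $b/(4(K+1)\delta)$ values that are $4\delta$-separated. Choose a preimage $y\in A_k$ for each of them. Since $T_k(y)$ is a $2$-Lipschitz function of the point $(y,\phi_k(x))\in[0,1]^{K+1}$, these points are $2\delta$-separated.

The open balls of radius $\delta$ around these points are disjoint, and each has at least a fraction $2^{-K-1}$ of its volume in the cube. On these balls, $g\ge6\eta-L\delta\ge5\eta$. Moreover $|y_k-z|\le4b$, so that $f^\star\le16b^2+\eta=2\eta$. The second integral in (6) is thus at least a constant times $\delta^{-1}\delta^{K+1}$, which gives (6).

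**(iii)** Conditions (A1) and (A2) are clear, since $h_m$ is a polynomial. To check (A3), fix $x$ and take $z^*$ with $P(x,z^*)>h_m(x)$. Let $x_j$ be a root of $P(x,\cdot)$ closest to $z^*$. Since $h_m(x)>0$, some $z$ strictly between $x_j$ and $z^*$ satisfies $P(x,z)=h_m(x)$. On this interval, $\log P(x,\cdot)$ is concave and is not maximal at $z$. Hence $\partial_zP(x,z)\ne0$. ∎

### A.7 Two imputations can climb steadily

**Lemma A.4.** *Let $g_1,g_2:[0,1]\to[0,1]$ be continuous, with $g_i(0)=0$ and $g_i(1)=1$. For every $\epsilon>0$, there is a continuous path $\gamma:[0,1]\to[0,1]^2$ from $(0,0)$ to $(1,1)$ such that*
$$\big|g_1(\gamma_1(t))+g_2(\gamma_2(t))-2t\big|\le\epsilon\qquad\text{for all }t .$$

*Proof.* Let $S(u,v)=g_1(u)+g_2(v)$. For $t\in[0,1)$, let $a_t$ be the first point where $g_1=t$, and let $a_1=1$. Take an integer $n\ge2/\epsilon$ and consecutive multiples $t<t'$ of $1/n$ in $[0,1]$. The open sets $U^-=\{S<t'+1/n\}$ and $U^+=\{S>t-1/n\}$ cover the square.

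The points $(a_t,0)$ and $(a_{t'},0)$ are joined in $U^-$ along the bottom edge. They are joined in $U^+$ by going up to the top edge, along it, and down again. The square has trivial first homology, so the Mayer–Vietoris map
$$H_0(U^-\cap U^+)\to H_0(U^-)\oplus H_0(U^+)$$
is injective. The two points are therefore joined by a path in $U^-\cap U^+$, which we run during the time interval $[t,t']$.

Concatenating these paths leads from $(0,0)$ to $(1,0)$, with $|S-t|\le\epsilon$ at each time $t\in[0,1]$. Apply the same argument to the functions $1-g_2(1-\cdot)$ and $1-g_1(1-\cdot)$, and map the resulting path by $(u,v)\mapsto(1-v,1-u)$. This leads from $(1,1)$ to $(1,0)$, with $|S-(2-t)|\le\epsilon$. We follow the first path, then the second one backwards, and rescale time. ∎

### A.8 From approximate to exact averages

Let $I=[0,1]$, and define
$$V(x,z)=\Big(\prod_{i=1}^s z_i(1-z_i)\Big)\nabla_zf^\star(x,z),\qquad H=\langle V,\nabla_zf^\star\rangle\ge0 .$$
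The next lemma is a parametric form of a standard perturbation step for equal-weight rules [Seymour and Zaslavsky, 1984].

**Lemma A.5.** *For all $K$ and $c>0$, there is $\epsilon_0>0$ with the following property. Suppose that smooth imputations satisfy, for all $x$,*
$$\sum_kH(x,\phi_k(x))>c,\qquad\Big|\sum_kF(x,\phi_k(x))\Big|<\epsilon_0 . \tag{7}$$
*Then there is a smooth exact scheme of size $K$ with equal weights.*

*Proof.* For $\xi_0>0$ small enough, $z+\xi V(x,z)\in I^s$ for all $x$, all $z$ and all $|\xi|\le\xi_0$. Let
$$\Lambda(x,\xi)=\sum_kF\big(x,\;\phi_k(x)+\xi V(x,\phi_k(x))\big).$$
Then $\partial_\xi\Lambda(x,0)>c$, and $|\partial_\xi^2\Lambda|$ is bounded in terms of $K$ and $f^\star$ only. After decreasing $\xi_0$, independently of the $\phi_k$, we have $\partial_\xi\Lambda\ge c/2$ for $|\xi|\le\xi_0$.

Take $\epsilon_0=c\,\xi_0/2$. Then $\Lambda(x,\cdot)$ has a unique zero $\xi(x)\in(-\xi_0,\xi_0)$, which is smooth by the implicit function theorem. The imputations $\phi_k(x)+\xi(x)V(x,\phi_k(x))$ form an exact scheme with equal weights. ∎

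### A.9 Proof of Theorem 5.1

**(i)** It is enough to find *continuous* imputations satisfying (7). Indeed, their Bernstein approximations are smooth, take values in $I^s$, and eventually satisfy (7) as well. Let $G=(f^\star-f_-)/(f_+-f_-)$. This function is continuous with values in $[0,1]$, and $F=(f_+-f_-)(G-\alpha)$.

**Step 1: constants.** By the assumption on $K$, there is $\eta\in(0,\frac12)$ such that
$$(K-r)(1-\eta)>K(1-\kappa),\qquad (K-3r-5)(1-\eta)>K(\tfrac12+\eta). \tag{8}$$

For each $x$, the set $\{z\in(0,1)^s:G(x,z)>1-\eta\}$ is a nonempty proper open subset of $(0,1)^s$. The gradient $\nabla_zf^\star$ cannot vanish on all of it, since its components would then also be closed in $(0,1)^s$. The same holds for $\{G<\eta\}$. By compactness, there are $c>0$ and a finite open cover of $I^r$ such that, on each member, two fixed points $z^0,z^1$ satisfy
$$G(x,z^0)<\eta,\qquad G(x,z^1)>1-\eta,\qquad H(x,z^0)>c,\qquad H(x,z^1)>c .$$

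Let $\epsilon_0$ be given by Lemma A.5, and choose $\epsilon\in(0,\eta)$ with $3K\epsilon\max(f_+-f_-)<\epsilon_0$. Rescale so that each $B_a$ lies in a member of the cover, and so that $|G(x,z)-G(x',z)|\le\epsilon$ for all $x,x'\in B_a$ and all $z$.

**Step 2: singles and pairs.** Split the $K$ indices into groups. There are $r+2$ or $r+3$ singles, according to parity, and the other indices form pairs. To each index $k$ and each nonempty $B_a$, attach a segment $\ell_{k,a}:[0,1]\to I^s$:

- If $k$ is single, the segment joins the points $z^0$ and $z^1$ that are valid on $B_a$.
- If $k$ is paired, it goes from a minimizer to a maximizer of $G(x_a,\cdot)$, for a fixed $x_a\in B_a$.

In both cases,
$$|G(x,\ell_{k,a}(e))-e|\le\eta\qquad\text{for }e\in\{0,1\},\ x\in B_a. \tag{9}$$
For each pair $\{k,l\}$ and all $a,b$, Lemma A.4 gives a path $\gamma=\gamma^{k,l,a,b}$ from $(0,0)$ to $(1,1)$ such that
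$$\big|G(x,\ell_{k,a}(\gamma_1(t)))+G(x,\ell_{l,b}(\gamma_2(t)))-2t\big|\le3\epsilon\qquad\text{for }x\in B_a\cap B_b. \tag{10}$$

**Step 3: a one-parameter family of imputations.** Assign to the groups $i$ disjoint closed intervals $J_i\subset[\frac12-\eta,\frac12+\eta]$ of positive length. Let $e_i(x)$ and $\omega_i(x)$ be continuous functions of $\alpha(x)$, with values in $[0,1]$, such that:

- $e_i=0$ when $\alpha$ is left of the middle third of $J_i$, and $e_i=1$ when it is right of it;
- $\omega_i=0$ when $\alpha$ is in the closed middle third of $J_i$, and $\omega_i=1$ when $\alpha\notin J_i$.

For a pair $i=\{k,l\}$, let $\lambda_i=\omega_i\rho_k\rho_l$.

We now define positions $u_k(x,t)\in[0,1]$ for $t\in[0,1]$. If group $i$ is a single, or a pair with $\lambda_i(x)=0$, its members have position $e_i(x)$. If $i=\{k,l\}$ and $\lambda_i(x)>0$, then $x$ lies in some $Q_{k,a}\cap Q_{l,b}$, and we set
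$$(u_k,u_l)=\gamma^{k,l,a,b}\big(e_i+\lambda_i\,(t-e_i)\big).$$
These positions are continuous. Indeed, $a$ and $b$ are locally constant on $\{\lambda_i>0\}$. On that set $e_i\in\{0,1\}$, and there are finitely many paths, so $(u_k,u_l)-(e_i,e_i)$ tends to zero uniformly as $\lambda_i\to0$.

Set $\psi_k(x,t)=\chi_k(x)\,\ell_{k,a}(u_k(x,t))$ on $Q_{k,a}$, and $\psi_k=0$ outside $\Omega_k$. These maps are continuous. Let
$$S(x,t)=\sum_kG(x,\psi_k(x,t)).$$
Only the pairs with $\lambda_i(x)>0$ depend on $t$, and their members have $\chi_k(x)=1$. By (10), $S(x,\cdot)$ is within $3K\epsilon/2$ of an affine function. Hence
$$|S(x,t)-(1-t)S(x,0)-tS(x,1)|\le3K\epsilon. \tag{11}$$

**Step 4: the target is bracketed.** We claim that $S(x,0)<K\alpha(x)<S(x,1)$.

If $\alpha(x)>\frac12+\eta$, all $e_i$ equal one, so all positions equal one at $t=1$. By (2), at least $K-r$ indices have $\chi_k(x)=1$. Then (9) and (8) give
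$$S(x,1)\ge(K-r)(1-\eta)>K(1-\kappa)\ge K\alpha(x).$$

If $\alpha(x)\le\frac12+\eta$, note that at most $r+1$ pairs have $\lambda_i(x)<1$, by (2) and because the $J_i$ are disjoint. The other pairs contain at least $K-(r+3)-2(r+1)=K-3r-5$ indices, each with $\chi_k(x)=1$ and with position one at $t=1$. Again (9) and (8) give $S(x,1)>K\alpha(x)$.

The bound on $S(x,0)$ follows from the same argument, applied to $1-G$ and $1-\alpha$.

**Step 5: conclusion.** Set
$$t(x)=\frac{K\alpha(x)-S(x,0)}{S(x,1)-S(x,0)}\in(0,1),\qquad\phi_k(x)=\psi_k(x,t(x)).$$
These imputations are continuous. By (11) and the choice of $\epsilon$, they satisfy the second inequality of (7).

Among the at least $r+2$ singles, at most $r$ have $\chi_k(x)<1$, and at most one has a position outside $\{0,1\}$. Some single therefore imputes a point $z^0$ or $z^1$, where $H>c$. This gives the first inequality of (7), and proves (i).

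**(ii)** Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta(0)=0$ and $\beta=1$ outside $(-\frac1{4r},\frac1{4r})$. Set
$$f^\star(x,z)=\prod_{j=1}^r\beta(x_j-z_1).$$
Then $f_-\equiv0$ and $f_+\equiv1$.

Under the density in $z$ proportional to $\exp(\mu f^\star(x,z))$, the mean of $f^\star(x,\cdot)$ increases from $0$ to $1$ as $\mu$ ranges over $\mathbb R$. Its derivative in $\mu$ is a positive variance. By the implicit function theorem, a smooth choice $\mu(x)$ makes this mean equal to $1-\kappa$ for all $x$.

Let $x$ be uniform and let $z$ follow this conditional density. Let $M$ be independent of $X$, and equal to either $m$ or the complete pattern. Then (A1) and (A2) hold, $h_m\equiv1-\kappa$, and the margin is $\kappa$.

Given $K$ continuous imputations, apply the fixed point argument (5) to the first $\min(K,r)$ of them. At the fixed point, $f^\star$ vanishes at all these imputations, so the plain average is at most $(1-r/K)_+$. This is less than $1-\kappa$ whenever $K<r/\kappa$. ∎
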